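\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\Ex}{\mathbb{E}}
\begin{document}
\mainmatter

\title{Parallel Query in a Preprocessed Automaton:\\ A Space--Work--Time Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Parallel Query in a Preprocessed Automaton}
\institute{}
\maketitle

\begin{abstract}
We study how fast parallel processors can run a query string of length $m$ through a preprocessed deterministic automaton with $n$ transitions. The suffix tree is known to admit linear space, $O(m)$ work and logarithmic time at once. We prove that general automata, even acyclic ones, do not. If the alphabet has size $n^{\Omega(1)}$, the index takes $n^{1+o(1)}$ words and $\omega(1)\le m\le n^{o(1)}$, then every query algorithm with $O(m)$ work needs $(1-o(1))m$ parallel steps in the worst case. The bound is unconditional and holds for randomized algorithms in the cell-probe model, hence also on CRCW PRAM. More generally, over an alphabet of size $\sigma\le n$, query time $Cm/p+D$ on $p$ processors with $Kn$ words of $\Theta(\lg n)$ bits forces $C\lg(KD\lg n)=\Omega(\lg\sigma)$. We prove a similar bound for locating short subsequences in a plain text over a large alphabet. In contrast, for $m\le n^{O(1)}$, automata of co-lexicographic width $k$ admit linear space and, with high probability, $O(km/p+\lg n)$ time on CREW PRAM.
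\keywords{parallel pattern matching, finite automaton, PRAM, cell-probe lower bound}
\end{abstract}

\section{Introduction}

Many string indexes answer a query by a walk: they start in a fixed node and follow one edge per character. Tries, suffix trees and word graphs all work this way, and each step needs the result of the previous one. Jekovec and Brodnik \cite{JB} asked whether $p$ processors can share such a walk while the work depends only on the query length $m$, and not on the size $n$ of the data. For the suffix tree they obtained $O(\frac mp\lg p)$ time in $O(n\lg p)$ space. They argued that their linear-space method is inherently sequential, and they left open the space--work lower bound and the parallel cache complexity. The suffix tree later turned out to be easy. Fischer, K\"oppl and Kurpicz \cite{FKK} reached $O(m/p+\lg p+\lg\lg p\cdot\lg\lg n)$ time in linear space, and Christiansen and Farach-Colton \cite{CF} reached optimal work and logarithmic time.

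In a tree, a node is identified by the string which leads to it. This fails once equal subtrees are merged, that is, in a general deterministic automaton. Ladner and Fischer \cite{LF} run any automaton in logarithmic time by starting every piece of the query from every state, which multiplies the work by the number of states. The overhead can be avoided for local automata \cite{HS} and reduced in practice \cite{MMS,QSSZ}, but the general problem has the reputation of being ``embarrassingly sequential'' (see \cite{QSSZ}). To prove this, one must rule out every way of re-encoding the automaton in advance.

The natural model for such a proof is the cell-probe model \cite{Yao}, and its standard methods do not apply directly. Round lower bounds for pointer chasing \cite{NW,MYZ} and for data structures \cite{MNSW,LPY} come from communication complexity. There a probe is worth $\lg n$ bits, so $m$ probes already transmit the whole query. Direct sums \cite{PT} and cell sampling \cite{PTW,Larsen} charge less per probe, but they bound the number of probes, and here $O(m)$ probes suffice. Larsen et al.\ \cite{LPPPYZ} adapted cell sampling to separate one round from two for dictionaries. Presampling \cite{Unruh,CDGS} handles many rounds, but it assumes that the table is stored verbatim, with advice much shorter than the table.

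In this paper we prove the lower bound, and we identify a class of automata which avoids it. Let the automaton have $n$ transitions over an alphabet of size $\sigma\le n$, and let the index take $Kn$ cells of $w\ge\lg n$ bits. We obtain three results, of which the second is the main one.
\begin{enumerate}
\item A parallel query in automata of co-lexicographic width $k$, for $m\le n^{O(1)}$, which requires $O(n)$ words and, with high probability, $O(km)$ work and $O(km/p+\lg n)$ time on CREW PRAM (Theorem~\ref{thm:upper}). Tries and deterministic Wheeler automata have $k=1$.
\item A proof that, for any index of general acyclic automata, a query with work $t\ge m$ needs at least
\[
m-\log_\sigma n-O\left(\sqrt{tm\cdot\frac{\lg(4Kmw)}{\lg\sigma}}\right)
\]
parallel steps (Theorem~\ref{thm:lower}). If $\sigma=n^{\Omega(1)}$, $Kmw=n^{o(1)}$ and $m\to\infty$, an algorithm with $O(m)$ work cannot save even a constant fraction of the $m$ steps of the walk. If moreover $K$, $m$ and $w$ are polylogarithmic, this remains true for work $o(m\lg n/\lg\lg n)$.
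\item A similar bound for a plain text of length $n$ over an alphabet of size $n$, where we ask for the shortest prefix containing the query as a subsequence (Theorem~\ref{thm:subseq}). For polylogarithmic $K,w$ and $m=o(\lg n/(\lg\lg n)^2)$, an algorithm with the work $O(m\lg\lg n)$ of the usual sequential solution needs $(1-o(1))m$ steps.
\end{enumerate}

We know of no earlier static cell-probe bound which forces almost one round per character when the work suffices to transmit the whole query. The proof publishes every probe among decoys drawn from the current distribution of that probe. This hides each single character almost perfectly, although much is revealed about the query as a whole. Two ingredients are borrowed. Lemma~\ref{lem:decoy} is a classical form of the convex-split lemma \cite{ADJ}. Lemma~\ref{lem:dense} is an entropy form of the density-restoring partition \cite{GPW}, which was applied to pointer chasing in \cite{MYZ}. We include proofs of both.

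\section{Notation and Preliminaries}

We write $[a]=\{1,\dots,a\}$ and use $\lg$ for the binary logarithm. The query string is $Q$, its length is $m$, and $Q[1,i]$ is its prefix of length $i$. We assume $n\ge4$. Entropy $H$ and mutual information $I$ are measured in bits.

\subsection{Automaton and its width}

An \emph{automaton} is a deterministic finite automaton over the alphabet $[\sigma]$ whose states are all reachable. Transitions may be missing, and a run which needs a missing transition rejects. The \emph{query} asks whether $Q$ is accepted. If we store the $n$ transitions in a perfect hash dictionary \cite{FKS}, the sequential query takes $O(n)$ words and $O(m)$ time.

For two strings we write $S\prec S'$ if the reverse of $S$ is lexicographically smaller than the reverse of $S'$. For two states we write $v<v'$ if $S\prec S'$ whenever $S$ leads from the initial state to $v$ and $S'$ leads to $v'$. The \emph{(co-lexicographic) width} \cite{CP} is the least number of chains of this order which partition the states. Tries and deterministic Wheeler automata \cite{GMS,ADPP} have width~$1$.

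\subsection{Parallel cell-probe model}

An \emph{index} stores the data in $s$ cells of $w$ bits in an arbitrary way. The query algorithm is given $Q$ for free and proceeds in \emph{rounds}. In each round it chooses addresses, as any function of $Q$ and of the cells read in earlier rounds, and \emph{probes} them. Its \emph{work} is the total number of probes. The index and the algorithm may depend on all parameters, including $m$, and may share random bits. For every input the answer must be correct with probability at least $2/3$. Bounds on rounds and work are worst-case bounds.

A PRAM of any type with $p$ processors and time $r$ is such an algorithm with $r$ rounds of $p$ probes, since computation and scratch memory are free. A cell may also be a whole cache line or disk block, and then rounds count parallel block transfers. The next lemma turns a bound in terms of $p$ into a bound in terms of work.

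\begin{lemma}\label{lem:work}
Fix a problem, $s$ and $w$, and let $m'\le m$, $c\ge1$ and $\lambda>0$. Suppose that every algorithm with $r$ rounds of $p$ probes satisfies $r\ge m'-c(pr+m)\lambda$. Then every algorithm with $r$ rounds and work at most $t$, where $t\ge m$, satisfies $r\ge m'-(4c+1)\sqrt{tm\lambda}$.
\end{lemma}
\begin{proof}
Let $\delta=\sqrt{tm\lambda}$. We may assume $r\le m$ and $t\lambda\le m$, as otherwise the claim is trivial. Then $\lambda\le1$ and $m\lambda\le t\lambda\le\delta$. For $p=\lceil\sqrt{t/(m\lambda)}\rceil$ we have $t/p\le\delta$ and $pm\lambda\le2\delta$. Split every round into rounds of at most $p$ probes. This gives $r'\le r+t/p$ rounds, with $pr'\le pm+t$. Hence $r+\delta\ge r'\ge m'-4c\delta$. \qed
\end{proof}

\subsection{Three facts on entropy}

The first fact bounds what is learned from a value published among decoys.

\begin{lemma}\label{lem:decoy}
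Let $Y$ and $A$ be random variables with at most $a$ and $s$ values respectively, and let $\mu$ be the distribution of $A$. Form a list $\Lambda$ of length $B$ by putting $A$ at a uniformly random position and filling the other positions with fresh independent samples from $\mu$. Then
\[
I(Y;\Lambda)\le\lg\left(1+\frac{\min(a,s)}{B}\right).
\]
\end{lemma}
\begin{proof}
Let $\mu_y$ be the distribution of $A$ given $Y=y$. Given $Y=y$, the list $(c_1,\dots,c_B)$ has probability $\frac1B\sum_i\mu_y(c_i)\prod_{i'\ne i}\mu(c_{i'})$. Its unconditional probability is therefore $\prod_i\mu(c_i)$. By Jensen's inequality,
\[
I(Y;\Lambda)=\Ex\lg\left(\frac1B\sum_{i=1}^B\frac{\mu_Y(\Lambda_i)}{\mu(\Lambda_i)}\right)
\le\lg\left(\frac1B\,\Ex\sum_{i=1}^B\frac{\mu_Y(\Lambda_i)}{\mu(\Lambda_i)}\right).
\]
Each of the $B-1$ decoys contributes $1$ to the last expectation. The true entry contributes $\sum_{y,c}\Pr[Y=y\mid A=c]\Pr[A=c\mid Y=y]$. Dropping the first factor bounds this sum by $a$, and dropping the second bounds it by $s$. \qed
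\end{proof}

The second fact says that a function of almost full entropy is a mixture of functions which are fixed on few arguments and well spread on the others. Throughout, $\gamma=2^{1/8}<1.1$.

\begin{lemma}\label{lem:dense}
Let $F$ be a random function from a finite set $\mathcal D$ to $[N]$. The support of $F$ can be partitioned into classes $\mathcal C$, each with a set $E_{\mathcal C}\subseteq\mathcal D$, so that:
\begin{enumerate}
\item[(a)] $\Pr[F|_S=y\mid F\in\mathcal C]\le(\gamma/N)^{|S|}$ for all $S\subseteq\mathcal D\setminus E_{\mathcal C}$ and $y\in[N]^S$;
\item[(b)] the class $\mathcal C$ containing $F$ satisfies $\Ex|E_{\mathcal C}|\le8(|\mathcal D|\lg N-H(F)+2)$;
\item[(c)] if $F$ is uniform, there is one class and its set is empty.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal R$ be the part of the support which is not yet covered. Choose an inclusion-maximal $E$ such that $\Pr[F|_E=y\mid F\in\mathcal R]\ge(\gamma/N)^{|E|}$ for some $y$. It exists because the empty set qualifies. Create the class $\mathcal C=\{g\in\mathcal R:g|_E=y\}$, put $E_{\mathcal C}=E$ and $\rho_{\mathcal C}=\Pr[F\in\mathcal R]$, and repeat. A set $S$ violating (a) would make $E\cup S$ qualify, so (a) holds. For uniform $F$ only the empty set qualifies in the first step, which gives (c).

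A class has probability at least $\rho_{\mathcal C}(\gamma/N)^{|E_{\mathcal C}|}$ and contains at most $N^{|\mathcal D|-|E_{\mathcal C}|}$ functions. Hence
\[
H(F)=H(\mathcal C)+H(F\mid\mathcal C)\le\Ex\lg(1/\rho_{\mathcal C})+|\mathcal D|\lg N-\tfrac18\Ex|E_{\mathcal C}|.
\]
The intervals $(\rho_{\mathcal C}-\Pr[F\in\mathcal C],\rho_{\mathcal C}]$ partition $(0,1]$, so the first term is at most $\int_0^1\lg(1/x)\,dx<2$. This gives (b). \qed
\end{proof}

The third fact is a standard consequence of the Donsker--Varadhan inequality.

\begin{lemma}\label{lem:transfer}
Let $\varphi$ take values in $[0,1]$, and let $Y'$ be distributed as $Y$ and independent of $Z$. Then $\Ex\varphi(Y,Z)\le I(Y;Z)+2\,\Ex\varphi(Y',Z)$.
\end{lemma}
\begin{proof}
Write $P$ for the joint and marginal probability functions. By Jensen's inequality,
\[
\Ex\varphi(Y,Z)-I(Y;Z)=\Ex\lg\frac{2^{\varphi(Y,Z)}P(Y)P(Z)}{P(Y,Z)}\le\lg\Ex\,2^{\varphi(Y',Z)}.
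\]
Now use $2^x\le1+x$ and $\lg(1+x)\le2x$ for $x\in[0,1]$. \qed
\end{proof}

\section{Parallel query in an Automaton of Small Width}

We begin with the positive result. In this section words have $\Theta(\lg n)$ bits and $\sigma,m\le n^{O(1)}$. We follow Ladner and Fischer \cite{LF}, but we start each subquery from only $2k$ states, which we find by a dictionary search. Attaching sorted strings to the states of a Wheeler automaton is an idea from sequential algorithms, see for example \cite{CCGMPS}. Maso et al.\ \cite{MPT} recently addressed the step-by-step nature of Wheeler search for the sake of cache efficiency.

Fix a spanning tree of the automaton rooted in the initial state. The \emph{representative} $R(v)$ is the string on the tree path to the state $v$. Fix also a partition of the states into $k$ chains.

\begin{lemma}\label{lem:candidates}
If a string $S$ leads to a state $v$, then among the representatives of the chain of $v$, the string $R(v)$ is either the largest one which is $\preceq S$ or the smallest one which is $\succ S$.
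\end{lemma}
\begin{proof}
Let $v'$ be another state of the chain. If $v'<v$, then $R(v')$ precedes both $S$ and $R(v)$. Otherwise it follows both. \qed
\end{proof}

\subsection{Preprocessing}

We compare strings of equal length by fingerprints $\phi(S)=\sum_iS[i]\,\theta^{|S|-i}\bmod q$, where $q>\sigma$ is a prime and $\theta$ is random \cite{KR}. Two distinct strings of the same length $\ell$ collide with probability at most $\ell/q$. We store $\theta^0,\dots,\theta^n$, all values $\phi(R(v))$, and a linear-space structure for constant-time level ancestor queries in the spanning tree \cite{BF}. These give any character of $R(v)$, and the fingerprint of any suffix of $R(v)$, in constant time.

For each chain we build a Patricia tree of the reversed representatives, each followed by a delimiter which is smaller than all characters. A node stores its string depth and its range of leaves. It keeps its children both sorted and in a perfect hash dictionary. We also store a centroid decomposition of the tree formed by the root and the internal nodes.

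\subsection{Query}

First we compute the fingerprints of all prefixes of $Q$ by parallel prefix computation. Then we cut $Q$ into subqueries of length $\lceil\lg n\rceil$, the last of which may be shorter. For every cut position $i$ and every chain, one processor finds the two neighbours of $Q[1,i]$ described in Lemma~\ref{lem:candidates}. Their states are the \emph{candidates} at position $i$. At position $0$ the only candidate is the initial state.

The neighbours are found by the usual centroid search with fingerprints (compare \cite{FM}). Let $S$ be the reverse of $Q[1,i]$ followed by the delimiter. We look for the deepest internal node $\omega$ whose string is a prefix of $S$. At the current centroid $\alpha$ we test in constant time whether its string is a prefix of $S$. If not, we continue in the component containing the parent of $\alpha$. If so, we continue in the component containing the child for the next character of $S$. We stop when the component does not exist. The node $\omega$ stays in the current component until it is tested, so it is the deepest node which passed a test.

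A binary search among the children of $\omega$ now either places $S$ among their subtrees or finds an edge with the matching first character. In the latter case $S$ leaves the tree inside this edge or equals the leaf at its end. We compare $S$ with one leaf below the edge by a binary search with fingerprints, which gives the rank of $S$. The whole search takes $O(\lg n)$ time.

Next we run every subquery sequentially from each of its at most $2k$ candidates. The outcome of a run is a candidate at the next cut, or \emph{accept}, or \emph{reject}, or \emph{miss} if it reaches a cut in a state which is not a candidate. Each state stores its chain, so the outcome is recognized in constant time. We compose the resulting tables pairwise in a balanced tree, treating the last three outcomes as absorbing. If the initial state is mapped to \emph{miss}, we run $Q$ sequentially. The answer is thus always correct.

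\paragraph{Time and Work Complexity.}
There are at most $m/\lg n$ cuts. The searches, the runs and the composition each take $O(km)$ work and $O(\lg n)$ parallel steps, and processors are assigned by index arithmetic. An execution without fingerprint collisions makes $O(km)$ tests, which do not depend on $\theta$. By Lemma~\ref{lem:candidates} it does not end in a miss. For a fixed query, a miss therefore has probability $O(kmn/q)$. This is below any prescribed inverse polynomial for a suitable $q=n^{O(1)}$.

\paragraph{Space Complexity.}
There are at most $n+1$ states, and each is a leaf of exactly one Patricia tree. All structures take $O(n)$ words.

\begin{theorem}\label{thm:upper}
Let $\sigma,m\le n^{O(1)}$. An automaton with $n$ transitions and width $k$ has a randomized index of $O(n)$ words which always answers correctly. For each query, with high probability, it requires $O(km)$ work and $O(km/p+\lg n)$ time on CREW PRAM with $p$ processors.
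\end{theorem}

\section{Parallel query in a General Automaton}

In this section we prove the lower bound. We define a random layered automaton, and we turn a query algorithm into a public transcript which contains every cell it has read. We then show that the part of the run exposed by the transcript grows by at most one layer per round, not counting layers whose characters the transcript has revealed. Revealing a character is expensive, so there are few such layers.

\subsection{Layered automaton}

Fix $m\ge1$ and $w\ge2$, and put
\[
u=4mw,\qquad N=u^{26}.
\]
Notice that $m\le u/8$. Let $d\in[m]$, $M\ge1$ and $\tau>mN$ be integers, and let $\mathcal D=[M]\times[N]\times[\tau]$.

\begin{definition}
In the \emph{layered problem} the data is a tuple $f=(f_1,\dots,f_d)$ of functions $f_i:\mathcal D\to[N]$. A query is $X=(z,x_1,\dots,x_d)\in[M]\times[\tau]^d$. Its run is given by
\[
v_0=1,\qquad e_i=(z,v_{i-1},x_i),\qquad v_i=f_i(e_i),
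\]
and the answer is the parity of $v_d$.
\end{definition}

Thus $z$ selects one of $M$ automata with $N$ states per level, and $e_i$ is the transition used in layer $i$. We write $f_{<i}=(f_1,\dots,f_{i-1})$ and $x_{>i}=(x_{i+1},\dots,x_d)$.

Consider an index with $s$ cells and an algorithm with $r$ rounds of $p$ probes. By adding dummy probes we assume that these numbers are exact. Until Proposition~\ref{prop:layered} we assume
\[
r<d,\qquad t:=pr\le mw.
\]
Let $f$ and $X$ be uniform and independent. By averaging we fix the random bits, so that the index and the algorithm are deterministic and the answer is correct with probability at least $2/3$ over $f$ and $X$.

\subsection{Transcript with decoys}

Let $B=u^{12}M\tau$. The \emph{transcript} is initially empty. We extend it in round $j$ as follows.
\begin{enumerate}
\item Take the $p$ probes of the round in order. For each, let $A$ be its address, and let $\mu$ be the distribution of $A$ conditioned on the whole transcript so far. Append a list of $B$ addresses formed from $A$ and $\mu$ as in Lemma~\ref{lem:decoy}.
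\item Append the contents of all $pB$ listed cells.
\end{enumerate}
We denote by $\Lambda_j$ the tuple of lists of round $j$, and by $\Pi_j$ the transcript after round $j$. The transcript is used only in the analysis. Every probed cell is listed, so $X$ and $\Pi_{j-1}$ determine the addresses of round $j$, and $X$ and $\Pi_r$ determine the output.

\begin{lemma}\label{lem:transcript}
The following holds for all rounds $j$ and layers $i$.
\begin{enumerate}
\item[(a)] Given $\Pi_{j-1}$, the pair $(X,\Lambda_j)$ is independent of $f$. Given $\Pi_j$, the query $X$ is independent of $f$.
\item[(b)] $I(f;\Pi_j)\le tBw$.
\item[(c)] $I(X;\Pi_j)\le t\lg(1+s/B)$.
\item[(d)] $I(z,x_i;\Pi_j)\le2t/u^{12}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume by induction that $X$ and $f$ are independent given $\Pi_{j-1}$. The lists $\Lambda_j$ are generated from $X$, $\Pi_{j-1}$ and fresh random bits, because each $\mu$ is a function of the transcript. This proves the first claim of (a). In particular, $X$ and $f$ are independent given $(\Pi_{j-1},\Lambda_j)$. Under this conditioning the appended contents are a function of $f$ alone, and conditioning on them preserves the independence.

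We now apply the chain rule to the successive parts of the transcript. By the above, lists add no information about $f$ and contents add no information about $X$. The contents have at most $tBw$ bits in total, which gives (b). To each of the at most $t$ lists we apply Lemma~\ref{lem:decoy}, conditioned on the transcript before it. The choice $Y=X$ gives (c). The choice $Y=(z,x_i)$ has $M\tau$ values and gives at most $\lg(1+u^{-12})\le2/u^{12}$ bits per list, which is (d). \qed
\end{proof}

\subsection{Exposed layers and hidden characters}

For $0\le j\le r$, $i\in[d]$ and each value of $(\Pi_j,f_{<i})$, we apply Lemma~\ref{lem:dense} to the conditional distribution of $f_i$. Let $\mathcal C_{j,i}$ be the class of the actual $f_i$, and let $E_{j,i}\subseteq\mathcal D$ be its set. Both are determined by $\Pi_j$ and $f$. We do not need the sets $E_{j,i}$ to grow with $j$.

\begin{definition}
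Layer $i$ is \emph{exposed after round $j$} if $e_i\in E_{j,i}$. The character $x_i$ is \emph{hidden in round $j$} if its actual value has conditional probability at most $1/N$ given $(\Pi_j,z,x_{>i})$. It is \emph{revealed} if there is a round $j\in[r]$ in which it is not hidden.
\end{definition}

By Lemma~\ref{lem:dense}(c), no layer is exposed after round $0$. In contrast, a correct algorithm must often expose the last layer.

\begin{lemma}\label{lem:last}
Layer $d$ is exposed after round $r$ with probability greater than $1/4$.
\end{lemma}
\begin{proof}
Condition on $\Pi_r$, $X$, $f_{<d}$ and $\mathcal C_{r,d}$. This fixes the output, $e_d$ and $E_{r,d}$. By Lemma~\ref{lem:transcript}(a), the conditioning on $X$ does not affect the distribution of $f_d$. If $e_d\notin E_{r,d}$, then by Lemma~\ref{lem:dense}(a) each value of $v_d$ has probability at most $\gamma/N$. Since $N$ is even, the output is then correct with probability at most $\gamma/2<0.55$. So the probability $\eta$ of exposure satisfies $2/3\le\eta+0.55(1-\eta)$, and $\eta\ge7/27$. \qed
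\end{proof}

\begin{lemma}\label{lem:revealed}
The expected number of revealed characters is at most
\[
\Delta=\frac{t\lg(1+s/B)+d}{\lg(\tau/(mN))}.
\]
\end{lemma}
\begin{proof}
Let $\beta_i$ be the probability that $x_i$ is revealed. In each round fewer than $N$ values have conditional probability above $1/N$. So a revealed $x_i$ lies in a set of at most $mN$ values determined by $(\Pi_r,z,x_{>i})$, and
\[
H(x_i\mid\Pi_r,z,x_{>i})\le1+\beta_i\lg(mN)+(1-\beta_i)\lg\tau.
\]
As $H(x_i\mid z,x_{>i})=\lg\tau$, we get $I(x_i;\Pi_r\mid z,x_{>i})\ge\beta_i\lg(\tau/(mN))-1$. By the chain rule the left-hand sides sum to at most $I(X;\Pi_r)$. Now apply Lemma~\ref{lem:transcript}(c). \qed
\end{proof}

The set $E_{j,i}$ is a small part of $\mathcal D$, but it could still contain all transitions on the character which the query actually uses. The decoys rule this out.

\begin{lemma}\label{lem:sparse}
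Let $V_{j,i}=\{v\in[N]:(z,v,x_i)\in E_{j,i}\}$. Then $\Ex|V_{j,i}|\le N/u^{11}$.
\end{lemma}
\begin{proof}
The layers are independent and uniform, so
\[
|\mathcal D|\lg N-H(f_i\mid\Pi_j,f_{<i})=I(f_i;\Pi_j\mid f_{<i})\le I(f;\Pi_j)\le tBw.
\]
We have $tw\le u^2/16$, so Lemma~\ref{lem:dense}(b) gives
\[
\Ex|E_{j,i}|\le8(tBw+2)\le u^2B=|\mathcal D|/u^{12}.
\]
Apply Lemma~\ref{lem:transfer} with $Y=(z,x_i)$, $Z=(\Pi_j,f)$ and $\varphi=|V_{j,i}|/N$. By Lemma~\ref{lem:transcript}(a) and (d), $I(Y;Z)=I(Y;\Pi_j)\le2t/u^{12}$. Since $Y'$ is uniform, $\Ex\varphi(Y',Z)=\Ex|E_{j,i}|/|\mathcal D|$. Hence $\Ex|V_{j,i}|/N\le(2t+2)/u^{12}\le1/u^{11}$. \qed
\end{proof}

\subsection{One layer per round}

\begin{definition}
For $j\in[r]$ and $i<d$, a \emph{jump} at $(j,i)$ is the event that $x_i$ is hidden in round $j$, layer $i$ is not exposed after round $j-1$, and some layer $i'>i$ is exposed after round $j$.
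\end{definition}

The next lemma is the core of the proof. A hidden character which passes through an unexposed layer leads to a well-spread state, and few states lead to a later exposed transition.

\begin{lemma}\label{lem:jump}
A jump at $(j,i)$ has probability at most $1/u^2$.
\end{lemma}
\begin{proof}
Let $W=(f,\Pi_j,z,x_{>i})$. For $i'>i$, let $g_{i'}:[N]\to[N]$ map a state of level $i$ to the state of level $i'-1$ reached from it in automaton $z$ by reading $x_{i+1},\dots,x_{i'-1}$. In particular $g_{i+1}$ is the identity. The set
\[
U=\bigcup_{i'>i}g_{i'}^{-1}(V_{j,i'})
\]
is determined by $W$. Some layer $i'>i$ is exposed after round $j$ exactly when $v_i\in U$.

Let $G$ be the event that $x_i$ is hidden in round $j$ and $e_i\notin E_{j-1,i}$. Put $q_v=\Pr[G\text{ and }v_i=v\mid W]$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\Pr[\text{jump at }(j,i)]=\Ex\sum_{v\in U}q_v\le\Big(\Ex|U|\cdot\Ex\sum_{v\in[N]}q_v^2\Big)^{1/2}.
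\end{equation}

\emph{The size of $U$.} Fix $i'>i$ and let $\kappa=\sum_v(|g_{i'}^{-1}(v)|/N)^2$. This is the probability that $g_{i'}$ agrees on two independent uniform states. The two states are equal with probability $1/N$. Without any conditioning $f$ is uniform and independent of $X$, so each layer merges two distinct states with probability $1/N$. Thus $\Ex\kappa\le m/N$. Using Cauchy--Schwarz twice and then Lemma~\ref{lem:sparse},
\[
\Ex\frac{|g_{i'}^{-1}(V_{j,i'})|}{N}\le\Ex\sqrt{|V_{j,i'}|\,\kappa}\le\sqrt{\Ex|V_{j,i'}|\cdot\Ex\kappa}\le\sqrt{m/u^{11}}.
\]
This step needs no independence between $V_{j,i'}$ and $g_{i'}$. We sum over $i'$ and use $m\le u/8$ to obtain
\begin{equation}\label{eq:U}
\Ex|U|\le Nm^{3/2}u^{-11/2}\le\frac{N}{3u^4}.
\end{equation}

\emph{The spread of $v_i$.} Draw a second query $X'$ from the distribution of $X$ given $W$, conditionally independently of $X$. Let $x'_i$, $e'_i$, $v'_i$ and $G'$ refer to $X'$, with the same $f$ and $\Pi_j$. Then
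\[
\Ex\sum_vq_v^2=\Pr[G,\ G',\ v_i=v'_i].
\]
We split this event according to whether $x'_i=x_i$.

By Lemma~\ref{lem:transcript}(a), the distribution of $x'_i$ given $W$ and $X$ is the distribution of $x_i$ given $(\Pi_j,z,x_{>i})$. Under $G$ the character $x_i$ is hidden, so $\Pr[G,\ x'_i=x_i]\le1/N$.

For the other case, notice that $W$ carries the same information as $(f,\Pi_{j-1},\Lambda_j,z,x_{>i})$. By Lemma~\ref{lem:transcript}(a), the distribution from which $X'$ is drawn therefore depends only on $(\Pi_{j-1},\Lambda_j,z,x_{>i})$. It follows that, given $\Pi_{j-1}$, the whole triple $(X,\Lambda_j,X')$ is independent of $f$.

Now condition on $\Pi_{j-1}$, $X$, $X'$, $f_{<i}$ and $\mathcal C_{j-1,i}$. This fixes $e_i$, $e'_i$ and $E_{j-1,i}$. By the independence just shown, Lemma~\ref{lem:dense}(a) applies to $f_i$ under this conditioning. The event $G\cap G'\cap\{x'_i\ne x_i\}$ requires $e_i$ and $e'_i$ to be distinct and outside $E_{j-1,i}$. Whenever they are, $f_i(e_i)=f_i(e'_i)$ has probability at most $N(\gamma/N)^2\le2/N$.

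The two cases give $\Ex\sum_vq_v^2\le3/N$. Together with (\ref{eq:cs}) and (\ref{eq:U}) this proves the lemma. \qed
\end{proof}

\begin{proposition}\label{prop:layered}
If the layered problem is solved with $s$ cells of $w$ bits in $r$ rounds of $p$ probes, and $pr\le mw$, then
\[
r\ge d-8\cdot\frac{pr\lg(1+s/(M\tau))+d}{\lg(\tau/(mN))}.
\]
\end{proposition}
\begin{proof}
We may assume $r<d$. There are at most $m^2$ pairs $(j,i)$, so by Lemma~\ref{lem:jump} a jump occurs with probability at most $m^2/u^2<1/8$. By Lemma~\ref{lem:revealed} and Markov's inequality, more than $8\Delta$ characters are revealed with probability at most $1/8$. By Lemma~\ref{lem:last} there is an outcome in which neither happens and layer $d$ is exposed after round $r$. Fix this outcome.

Let $i_0=d$, and let $i_1>\dots>i_b$ be the layers below $d$ whose characters are not revealed. We show by induction on $a\le b$ that $r-a\ge1$ and that layer $i_a$ is exposed after round $r-a$. This holds for $a=0$, because nothing is exposed after round $0$. Suppose it holds for $a<b$. There is no jump at $(r-a,i_{a+1})$, so layer $i_{a+1}$ is exposed after round $r-a-1$. Again this cannot be round $0$.

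Hence $r\ge b+1\ge d-8\Delta$, and the claim follows from $B\ge M\tau$. \qed
\end{proof}

\subsection{Space, work and time}\label{sec:parameters}

It remains to encode the layered problem as one automaton. Let $2\le\sigma\le n$, $K\ge1$ and $w\ge\lg n$. Suppose that all acyclic automata over $[\sigma]$ with at most $n$ transitions have an index of $s\le Kn$ cells, with which queries of length $m$ take $r$ rounds of $p$ probes. Put
\[
h=\lceil\log_\sigma n\rceil-1,\qquad\lambda=\frac{\lg(Ku)}{\lg\sigma}.
\]
We show that
\begin{equation}\label{eq:main}
r\ge m-h-432(pr+m)\lambda.
\end{equation}
The right-hand side is at most $0$ if $m\le h$, or $\sigma<u^{108}$, or $pr>mw$. We assume that none of these holds.

\paragraph{Space Complexity.}
Choose
\[
\tau=\min\left(\sigma,\left\lfloor\frac n{mN}\right\rfloor\right),\qquad M=\left\lfloor\frac n{mN\tau}\right\rfloor,\qquad d=m-h.
\]
If $\tau=\sigma$, then $1\le M\le n/\sigma\le\sigma^h$. Otherwise $M=1$. In both cases we can name the values $z\in[M]$ by distinct strings of length $h$.

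The automaton starts with the trie of these names. The leaf of $z$ is the state $v_0$ of the $z$-th layered automaton, whose transitions are given by $f$. The even states of level $d$ accept, and unreachable states are deleted. The automaton is acyclic and has at most $hM+dMN\tau\le mMN\tau\le n$ transitions. It accepts the name of $z$ followed by $x_1\cdots x_d$ exactly when $v_d$ is even. So the index solves the layered problem.

\paragraph{Time and Work Complexity.}
From $\tau\ge\sigma/(2mN)$ we get $\tau/(mN)\ge\sigma/u^{54}\ge\sqrt\sigma$. From $M\tau\ge n/(2mN)$ we get $1+s/(M\tau)\le1+2KmN\le(Ku)^{27}$. Proposition~\ref{prop:layered} now gives
\[
r\ge m-h-\frac{16\,(27pr\lg(Ku)+m)}{\lg\sigma},
\]
which implies (\ref{eq:main}). Combining (\ref{eq:main}) with Lemma~\ref{lem:work}, we obtain our main result.

\begin{theorem}\label{thm:lower}
Let $2\le\sigma\le n$, $K\ge1$, $w\ge\lg n$ and $m\ge1$. Put $h=\lceil\log_\sigma n\rceil-1$ and $\lambda=\lg(4Kmw)/\lg\sigma$. Consider any index with $Kn$ cells of $w$ bits for the acyclic automata over $[\sigma]$ with at most $n$ transitions. Suppose that it answers queries of length $m$ in $r$ rounds, correctly with probability at least $2/3$.
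\begin{enumerate}
\item[(a)] If each round has at most $p$ probes, then $r\ge m-h-432(pr+m)\lambda$.
\item[(b)] If the work is at most $t$, where $t\ge m$, then $r\ge m-h-1729\sqrt{tm\lambda}$.
\end{enumerate}
\end{theorem}

We made no attempt to optimize the constants. A term of order $h$ is unavoidable, since a table of size $n$ skips the first $\lfloor\log_\sigma n\rfloor$ characters. The first consequence is immediate from part (b).

\begin{corollary}\label{cor:nospeedup}
Let $\sigma=n^{\Omega(1)}$ and $m\to\infty$. If $Kmw=n^{o(1)}$, then a query with $O(m)$ work needs $(1-o(1))m$ rounds. If $K,m,w\le\lg^{O(1)}n$, the same holds for work $o(m\lg n/\lg\lg n)$.
\end{corollary}

For $\sigma=n$ the hard automata have at most $mN+1$ states. So the second statement holds already for automata of polylogarithmic width. Taking $m=\lceil\lg^2n\rceil$ shows that the work in Theorem~\ref{thm:upper} cannot be made independent of $k$.

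\begin{corollary}\label{cor:tradeoff}
Let $C,D\ge1$ be integers. If an index as in Theorem~\ref{thm:lower} has query time at most $Cm/p+D$ for all $m$ and all numbers $p$ of processors, then $C\lg(KDw)=\Omega(\lg\sigma)$.
\end{corollary}
\begin{proof}
Take $p=4C$ and $m=4(D+h)$. Then $r\le m/4+D\le m/2$, so $pr+m\le3Cm$ and $m-h-r\ge m/2$. Part (a) gives $C\lambda\ge1/2592$. Since $h\le w$, we have $\lg(4Kmw)=O(\lg(KDw))$. \qed
\end{proof}

Over a polynomial alphabet and with $w=O(\lg n)$, linear speedup thus costs either a polynomial factor in space or a polynomial additive term in time. Finally, constant $m$ gives a hierarchy of rounds for static data structures. For $r=1$ a separation of this kind is known from \cite{LPPPYZ}.

\begin{corollary}
Let $r\ge1$ be constant and $w=\Theta(\lg n)$, with $w\ge\lg n$. There is a static problem with $n^{O(1)}$ queries which is solved with $n$ cells and $r+1$ probes, while every solution with $Kn$ cells and $r$ rounds needs $\Omega(\lg n/\lg(K\lg n))$ probes.
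\end{corollary}
\begin{proof}
Take the layered problem of this subsection for $\sigma=n$ and $m=r+1$, so that $h=0$. It does not depend on $K$. Storing the tables $f_i$ gives the upper bound. The proof of (\ref{eq:main}) uses only this problem, and an algorithm with work $t$ has at most $p=t$ probes per round. Hence $1\le432(tr+m)\lambda$. \qed
\end{proof}

\section{Parallel subsequence query}

The same obstacle appears in an ordinary text. Let $T$ have length $n$ over an alphabet of size $n$. A \emph{subsequence query} returns the length of the shortest prefix of $T$ which contains $Q$ as a subsequence, or reports that there is none. The sequential algorithm greedily moves to the next occurrence of each character. With one successor structure per character \cite{Willard}, it takes $O(n)$ words and $O(m\lg\lg n)$ time.

We encode the layered problem with $M=1$ and $d=m$, and we omit $z$. The characters are the pairs $(i,a)\in[m]\times[\tau]$ and a filler $\#$. Let $P_i(v,v')$ be the string of length $\tau$ whose $a$-th character is $(i,a)$ if $f_i(v,a)=v'$, and $\#$ otherwise. Let $S_m(v)$ be empty, and for $i=m,\dots,1$ let
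\[
S_{i-1}(v)=P_i(v,1)\,S_i(1)\;P_i(v,2)\,S_i(2)\cdots P_i(v,N)\,S_i(N).
\]
The text $T$ is $S_0(1)$, padded at the end with fillers.

\begin{lemma}\label{lem:embed}
The answer to the subsequence query $(1,x_1)\cdots(m,x_m)$ determines $v_m$ without any access to $f$.
\end{lemma}
\begin{proof}
The string $S_{i-1}(v)$ contains $(i,a)$ exactly once, namely in $P_i(v,f_i(v,a))$. We claim that the greedy algorithm matches $(i,x_i)$ in a copy of $P_i(v_{i-1},v_i)$. This is clear for $i=1$. If it holds for $i<m$, then the rest of that copy contains no character of layer $i+1$, and the copy is directly followed by $S_i(v_i)$. So the claim holds for $i+1$. The lengths of all the strings do not depend on $f$. Hence the position of the last match identifies the second argument $v_m$ of its block. \qed
\end{proof}

\paragraph{Space Complexity.}
Choose $\tau=\lfloor n/(2N^m)\rfloor$. Then $|S_0(1)|=\tau(N+\dots+N^m)\le n$, and there are $m\tau+1\le n$ characters.

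\paragraph{Time and Work Complexity.}
Let $\lambda'=(\lg K+m\lg u)/\lg n$. We claim that $r\ge m-432(pr+m)\lambda'$ for any index with $s\le Kn$ cells. This is trivial if $n<u^{108m}$ or $pr>mw$. Otherwise $\tau\ge n/(4N^m)$, so
\[
\frac{\tau}{mN}\ge\frac{n}{u^{53m}}\ge\sqrt n,\qquad1+\frac s\tau\le1+4KN^m\le Ku^{27m}.
\]
The claim follows from Lemma~\ref{lem:embed} and Proposition~\ref{prop:layered}. Lemma~\ref{lem:work} then yields our last result.

\begin{theorem}\label{thm:subseq}
Let $K\ge1$ and $w\ge\lg n$. For any index with $Kn$ cells of $w$ bits for texts of length $n$ over an alphabet of size $n$, a subsequence query of length $m$ with work at most $t$, where $t\ge m$, needs at least
\[
m-1729\sqrt{tm\cdot\frac{\lg K+m\lg(4mw)}{\lg n}}
\]
rounds. In particular, if $K,w\le\lg^{O(1)}n$, $m=o(\lg n/(\lg\lg n)^2)$ and $t=O(m\lg\lg n)$, it needs $(1-o(1))m$ rounds.
\end{theorem}

\section{Conclusion}

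We have studied when the walk of a query through an index can be shared among processors without extra work or space. With randomization this is possible for every automaton of constant co-lexicographic width. It is impossible for general acyclic automata over a polynomial alphabet: for $\omega(1)\le m\le n^{o(1)}$, space $n^{1+o(1)}$ and work $O(m)$ force $(1-o(1))m$ rounds, however the automaton is encoded. The bound survives cells of $n^{o(1)}$ bits, so it also applies to parallel block transfers. The inherent sequentiality discussed in \cite{JB} is thus absent from the suffix tree, but present in general automata and in short subsequence queries.

Theorem~\ref{thm:lower} says nothing for constant alphabets, or once the work exceeds the order of $m\lg\sigma/\lg(Kmw)$. The numerator is the logarithm of the number of queries, which is also where cell sampling stops \cite{Larsen,LPPPYZ}. We suspect that any constant-factor speedup in near-linear space needs a polynomial overhead in work, but our method cannot show it. It also remains open how the work must grow with the width, and whether Theorem~\ref{thm:subseq} extends to long queries or to merely deciding if $Q$ is a subsequence.

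\end{document}
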